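# Rounding Capacitated Spanning Networks at No Extra Cost and with Logarithmic Additive Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *capacitated spanning network* problem, we buy copies of the edges of an undirected graph, up to given multiplicities, so that every cut receives capacity at least $R$. This is a column-restricted covering integer program with exponentially many rows. Let $U$ be the largest edge capacity and let $B=R/U$. We ask by how much the capacities must be augmented before an integral solution can match the cost of the linear relaxation.

We give a deterministic polynomial-time algorithm whose output respects the multiplicity constraints, costs at most the LP optimum, and gives every cut capacity at least $R-O(U\log(2+B))$. Hence, once $B$ exceeds an absolute constant, augmentation by a factor $1+O(\log B/B)$ suffices, whatever the size of the graph. If any two distinct capacities differ by a factor of at least 2, the loss is $O(U)$, which is optimal up to a constant. For arbitrary capacities we do not know whether the logarithm is needed. To our knowledge, additive guarantees of this kind were previously known only for equal capacities.

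**Keywords:** approximation algorithms, covering integer programs, capacitated network design, iterative relaxation.

## 1 Introduction

A covering integer program is *column-restricted* if the non-zero entries of each column are equal. Such programs arise in network design, where a column is an edge, its value is the capacity of that edge, and a row is a cut. The matrix is then too large to write down, so a rounding algorithm has to rely on the structure of the cuts. We study the case in which all cuts have the same requirement.

**Definition 1.1** *An instance of the* capacitated spanning network problem *consists of an undirected multigraph $G=(V,E)$, capacities $u_e>0$, costs $c_e\ge 0$, multiplicities $d_e\in\{1,2,\dots\}\cup\{\infty\}$, and a requirement $R>0$. We seek an integer vector $x$ with $0\le x\le d$ that minimizes $c^T x$ subject to*
$$\sum_{e\in\delta(S)}u_ex_e\ \ge\ R\qquad\text{for all }\ \emptyset\ne S\subsetneq V .$$
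*Here $\delta(S)$ is the set of edges with exactly one endpoint in $S$. We write $U=\max_e u_e$ and $B=R/U$. We assume that the instance is feasible, and denote by $y_*$ the optimum of its linear relaxation.*

Because of the multiplicity constraints, the integrality gap is unbounded even on two vertices [3]. Something must therefore be relaxed if we want a cost close to $y_*$.

- An integer vector $0\le z\le d$ is *$\mu$-augmented* if it becomes feasible when all capacities are multiplied by $\mu$.
- An integer vector $z\geq 0$ is *$\mu$-relaxed* if it satisfies the cut constraints and $z\le\lceil\mu d\rceil$.

Our question is how small $\mu$ can be when we insist on paying no more than $y_*$. In particular, does $\mu$ tend to 1 as $B$ grows, independently of the size of the graph?

**Previous work.** Kolliopoulos [15] introduced column-restricted covering programs. Using the grouping-and-scaling method of Kolliopoulos and Stein [16], he obtained $O(1)$-relaxed solutions whose cost is within a constant factor of the guarantee for the underlying $(0,1)$ program. See [5, 17] for later developments. These results assume an explicit matrix.

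In [15] the extension to capacitated network design is proposed, and an obstacle is identified. Unit-capacity algorithms such as that of Jain [11] need a requirement function that is both integer-valued and weakly supermodular. The requirement that grouping assigns to one class of edges need not have both properties.

For the problem of Definition 1.1 with $d=\mathbf 1$, Chakrabarty, Chekuri, Khanna and Korula [4] gave an $O(\log|V|)$-approximation. Bansal, Cheriyan, Khanna and Simmons [1] gave an $O(\log R)$-approximation for integer capacities. These algorithms meet the requirement exactly and give up a factor in the cost.

If the expected cost is to remain $y_*$, one can round the edges independently. By Karger's analysis [12], this loses $O(\sqrt{RU\log|V|})$ in connectivity when $B=\Omega(\log|V|)$. It gives no useful guarantee for smaller $B$.

Much more is known for unit capacities and an integer requirement $R=k$.

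- With unlimited multiplicities, Karlin, Klein, Oveis Gharan and Zhang [13] gave a $(1+O(1/\sqrt k))$-approximation.
- Hershkowitz, Klein and Zenklusen [10] found a $(k-10)$-edge-connected subgraph of cost at most $y_*$. They deduced a $(1+O(1/k))$-approximation for unlimited multiplicities and proved a matching hardness result.
- Nutov and Cohen [21] reduced the loss to 4. Kumar and Swamy [19], and independently Nutov [20], reduced it to 2 for even $k$ and 3 for odd $k$.

The additive results use iterative relaxation and depend on the residual requirements being integers. This fails as soon as the edges can have capacity 1 or 2, since a cut may then need half of a large edge.

**Our results.** We round any fractional solution $x$, each coordinate up or down, without increasing its cost. In the rounded solution every cut has capacity at least
$$R-36\,U\bigl(6+\log(1+B)\bigr).$$
The capacity installed at each vertex is also approximately preserved (Theorem 3.2). If $\Lambda$ is the sum of the *distinct* capacity values, a simpler algorithm loses at most $9\Lambda$ (Theorem 3.1).

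For $B\ge1300$ we obtain, with $\eta=O(\log B/B)$, a $(1+\eta)$-augmented solution of cost at most $y_*$. We also obtain a $(1+\eta)$-relaxed solution of cost at most $(1+\eta)y_*$. With unlimited multiplicities, the latter is a true $(1+\eta)$-approximation. If any two distinct capacities differ by a factor of at least 2, one can take $\eta=36/B$ (Corollary 3.1).

No bound better than $1+\Omega(1/B)$ is possible. Our answer is thus tight up to a constant in the exponent-of-two case just described, and up to a factor $O(\log B)$ in $\eta$ for arbitrary capacities. We have not optimized the constants, and for unit capacities those of [19, 20] are better.

**Significance of the contribution.** We know of no earlier guarantee of the form $(1-o(1))R$ at cost $y_*$, as $B\to\infty$, that is independent of $|V|$. This is so even for capacities in $\{1,2\}$. Our result shows that the obstacle noted in [15] can be overcome for spanning requirements, and that grouping then yields a relaxation factor tending to 1.

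It does not settle the general Steiner problem posed in [15]. For a single source-sink pair, no comparable statement relative to $y_*$ is true (Section 4).

**Algorithmic techniques.** We do not split the requirement among the capacity classes, and we never uncross tight constraints. Whenever a cut becomes tight, we add it to a cross-free family and from then on bound its value *from both sides*. In exchange, we discard the constraint of every cut that crosses it.

The upper bounds are what make this safe. If a cut has value close to $R$, then each of its two sides is internally about $R/2$-connected. A crossing cut splits both sides, so it has value about $R$. We show that the errors do not accumulate, however many cuts of the family are crossed.

Only a cross-free family remains to be controlled. Its requirements can be rounded to integers separately for each class, because supermodularity is no longer needed. To handle arbitrary capacities, we repeat grouping-and-scaling in rounds. Up to an additive $O(U)$, each round halves the fractional load of every cut in the family.

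Decomposing a graph along minimum cuts goes back to Gomory and Hu [8], and connections of weight about $R/2$ are also central in [10]. Our counting lemma is a standard one in the style of [11]; compare [10, 18]. Repeated grouping to shrink the fractional part is in the spirit of Karmarkar and Karp [14].

Section 2 fixes notation. Section 3 contains the algorithms and their analysis. Section 4 gives two lower bounds, and Section 5 lists open questions.

## 2 Preliminaries

Logarithms are to base 2, and all input numbers are rational. A *cut* is a non-empty proper subset of $V$. Its *value* under $x\in\mathbb R_+^E$ is
$$w_x(S)=\sum_{e\in\delta(S)}u_ex_e .$$
We write $w_x(v)$ for $w_x(\{v\})$. An edge is *fractional* if $x_e$ is not an integer. A *rounding* of $x$ is a vector $z$ with $z_e\in\{\lfloor x_e\rfloor,\lceil x_e\rceil\}$ for all $e$.

A set $X$ *splits* $T$ if $T\cap X$ and $T\setminus X$ are both non-empty. It *crosses* $T$ if it splits both $T$ and $V\setminus T$. Crossing is a symmetric relation, and it is unaffected by taking complements.

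In this paper a *family* $\mathcal L$ is a set of pairwise non-crossing cuts that contains all singletons and is closed under complementation. Its elements are called *members*. A cut is *open* if it is not a member and crosses no member. A pair $(x,\mathcal L)$ is *valid* if $x\geq 0$ and $w_x(X)\ge R$ for every open cut $X$.

A family has $O(|V|)$ members. It is represented by a tree whose leaves are the vertices of $G$ and whose edges are the complementary pairs of members; see [22]. Deleting an internal node of the tree partitions $V$ into *branches*. The open cuts are exactly the unions of branches at one internal node that leave at least two branches on each side.

An open cut of minimum value can therefore be found in polynomial time. For each internal node, contract its branches, try every choice of two branches for each side, and compute a minimum cut. By the ellipsoid method [9], we can then find optimal vertices of linear programs that have a constraint for every open cut.

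## 3 The algorithm

We begin with two lemmata. The first explains why crossing cuts may be ignored.

**Lemma 3.1** *Let $z\in\mathbb R_+^E$, let $\mathcal L$ be a family, and let $\Delta\ge0$. Suppose that*

*(a) $w_z(X)\ge R-\Delta$ for every cut $X$ that crosses no member, and*

*(b) $w_z(S)\le R+\Delta$ for every member $S$ with $2\le|S|\le|V|-2$.*

*Then $w_z(X)\ge R-3\Delta$ for every cut $X$.*

*Proof.* By (a), we may assume that $X$ crosses a member $S$. Let $T\subseteq S$ be an inclusion-minimal member that is split by $X$. Then $|T|\ge2$ and $|V\setminus T|\ge|V\setminus S|\ge2$, so (b) applies to $T$.

We claim that neither $T\cap X$ nor $T\setminus X$ crosses a member. Let $T'$ be any member. It does not cross $T$, so after complementing $T'$ if necessary, we have $T\subseteq T'$ or $T'\subsetneq T$. In the first case, both sets lie in $T'$. In the second case, $X$ does not split $T'$, by the minimality of $T$. Hence $T'$ lies in one of the two sets and is disjoint from the other. This proves the claim.

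Give each edge $e$ the weight $u_ez_e$. The edges between $T\cap X$ and $T\setminus X$ have total weight
$$\frac{w_z(T\cap X)+w_z(T\setminus X)-w_z(T)}2\ \ge\ \frac{2(R-\Delta)-(R+\Delta)}2\ =\ \frac{R-3\Delta}2 .$$
All these edges belong to $\delta(X)$ and have both endpoints in $S$. The same argument applies to the member $V\setminus S$, which $X$ also splits. It gives the same bound for the edges of $\delta(X)$ with both endpoints in $V\setminus S$. The two edge sets are disjoint, and the lemma follows. ∎

The second lemma is the usual counting argument, which we include for completeness.

**Lemma 3.2** *Let $F\subseteq E$ be non-empty and let $p\in(0,1)^F$. Let $S_1,\dots,S_{|F|}$ be pairwise non-crossing cuts such that the incidence vectors of the sets $\delta(S_i)\cap F$ are linearly independent. If $\sum_{e\in\delta(S_i)\cap F}p_e$ is an integer for every $i$, then $|\delta(S_i)\cap F|\le3$ for some $i$.*

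*Proof.* Replace each $S_i$ by its side that avoids a fixed vertex. Together with $V$, these sets are ordered by inclusion as a tree on $|F|+1$ nodes, whose edges correspond to the cuts. Place each vertex of $G$ at the smallest set containing it.

Suppose that every cut has at least four edges of $F$. Then each tree node of degree 1 holds at least four endpoints of edges of $F$.

At a node of degree 2, the two incident cuts differ exactly in the edges that have one endpoint at that node. By linear independence, $F$ contains at least one such edge. By integrality, it cannot contain exactly one. So the node holds at least two endpoints.

Let $n_1$, $n_2$ and $n_3$ count the nodes of degree 1, degree 2, and degree at least 3. In a tree, $n_3\le n_1-2$. The number of endpoints is therefore at least
$$4n_1+2n_2\ \ge\ 2(n_1+n_2+n_3)+4\ >\ 2|F|,$$
a contradiction. ∎

We now describe how to round one group of edges while all other edges keep their current, possibly fractional, values. The input consists of a valid pair $(x,\mathcal L)$, a set $J\subseteq E$, and a number $q>0$. For each $e\in J$ we are also given a *window*
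$$[\,l_e,\ l_e+q/u_e\,]\subseteq\mathbb R_+$$
that contains $x_e$. Thus every window represents the same amount $q$ of capacity.

Write $x_e=l_e+(q/u_e)p_e$ with $p\in[0,1]^J$, and put $p(S)=\sum_{e\in\delta(S)\cap J}p_e$. When $p$ changes, $w_x(S)$ changes by $q$ times the change in $p(S)$. To *create the band* of $S$ is to impose the constraint
$$\lfloor\pi\rfloor\le p(S)\le\lceil\pi\rceil,$$
where $\pi$ is the value of $p(S)$ at that moment. Complementary cuts share one band. A band is *tight* if one of its two inequalities holds with equality.

ALGORITHM ROUND_GROUP

*Step 1.* Create the band of every member. No coordinate of $p$ is frozen yet.

*Step 2.* Consider the polytope of all $p\in[0,1]^J$ that keep the frozen coordinates at their values, satisfy the existing bands, and give $w_x(X)\ge R$ for every open cut $X$. Move to a vertex that lexicographically minimizes the pair $(c^Tx,\ \mathbf 1^Tx)$. Freeze all integral coordinates of $p$. If every coordinate is frozen, stop.

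*Step 3.* If some open cut has value exactly $R$, add it and its complement to $\mathcal L$, create its band, and go to Step 2.

*Step 4.* Otherwise, find a member $S$ with a tight band such that $\delta(S)$ contains at most three unfrozen edges of $J$. Delete that band and go to Step 2.

**Lemma 3.3** ROUND_GROUP *is well defined and runs in polynomial time. It returns a valid pair in which every $x_e$, $e\in J$, is an endpoint of its window. Moreover:*

*(i) the pair $(c^Tx,\mathbf 1^Tx)$ never increases lexicographically;*

*(ii) each new member has value exactly $R$ when it joins $\mathcal L$;*

*(iii) the final value of each member differs by less than $3q$ from its value at the start of the call or, for a new member, from its value when it joined.*

*Proof.* An open cut crosses no member, so $\mathcal L$ remains a family after Step 3. Steps 3 and 4 only remove constraints, or add a band that the current point satisfies. Hence the current point is always feasible in Step 2. This gives validity and (i). Part (ii) is immediate from Step 3.

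Suppose that Step 4 is reached, and let $F\neq\emptyset$ be the set of unfrozen edges. The point $p$ is a vertex, no constraint of an open cut is tight, and $0<p_e<1$ for $e\in F$. So there are $|F|$ tight bands whose restrictions to $F$ are linearly independent. The bounds of the bands and the frozen coordinates are integers. Lemma 3.2 therefore provides the member required in Step 4.

Each member joins at most once and loses its band at most once. Thus Step 2 is executed $O(|V|)$ times, and each execution takes polynomial time by Section 2.

It remains to prove (iii). While the band of $S$ exists, $|p(S)-\pi|<1$. When it is deleted, the unfrozen edges of $\delta(S)\cap J$ are at most three, and their $p$-values have an integer sum. If there are any such edges, this sum is 1 or 2, and it ends in $\{0,1,2,3\}$. So $p(S)$ changes by at most 2 after the deletion. In all cases the final value satisfies $|p(S)-\pi|<3$. ∎

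One call for each capacity value gives our first result. In both theorems below, edges with integral $x_e$ may have arbitrary capacities, so they can represent an existing network.

**Theorem 3.1** *Let $x\in\mathbb Q_+^E$ satisfy $w_x(S)\ge R$ for every cut $S$, and let $c\in\mathbb Q^E$. Let $\Lambda$ be the sum of the distinct capacities of the fractional edges. One can find in polynomial time a rounding $z$ of $x$ such that $c^Tz\le c^Tx$ and*
$$w_z(S)\ge R-9\Lambda\ \text{ for every cut }S,\qquad |w_z(v)-w_x(v)|\le3\Lambda\ \text{ for every }v\in V .$$

*Proof.* Start with the family consisting of the singletons and their complements. For each capacity value $q$ in turn, call ROUND_GROUP on the fractional edges of capacity $q$, with windows $[\lfloor x_e\rfloor,\lceil x_e\rceil]$. The family is carried over from one call to the next.

By Lemma 3.3, the cost does not increase, and the value of a member changes by at most $3\Lambda$ after it joins. Every member had value at least $R$ when it joined. That value was exactly $R$ unless the member is a singleton or the complement of one. The cuts that are open at the end have value at least $R$. Now apply Lemma 3.1 with $\Delta=3\Lambda$. ∎

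If there are many nearly equal capacities, $\Lambda$ can be far larger than $U$. We then group the capacities geometrically. A window of the common size no longer covers the whole interval between two integers, so a call makes only some of its edges integral. We repeat the process on the others.

Let $U$ be any upper bound on the capacities of the fractional edges. For each such edge, let $q_e$ be the unique number of the form $(2/3)^kU$, with $k\ge1$ an integer, such that
$$q_e<u_e\le\tfrac32q_e .$$
Put $\theta_e=q_e/u_e$, so that $2/3\le\theta_e<1$.

ALGORITHM ROUND_NETWORK

*Step 1.* Let $\mathcal L$ consist of the singletons and their complements.

*Step 2.* While some edge is fractional, perform a *round*, which consists of Steps 2a and 2b.

*Step 2a.* For each fractional edge $e$, let $a_e$ be an integer nearest to $x_e$, and let $s_e\in\{+1,-1\}$ be the sign of $x_e-a_e$. The window of $e$ is the interval between $a_e$ and $a_e+s_e\theta_e$. Partition the fractional edges into groups according to the pair $(q_e,s_e)$.

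*Step 2b.* Call ROUND_GROUP on each group in turn, with $q$ equal to the common value of $q_e$. Carry $x$ and $\mathcal L$ over from one call to the next.

*Step 3.* Output $z=x$.

Since $|x_e-a_e|\le1/2<\theta_e<1$, the window of $e$ contains $x_e$ and lies in $[\lfloor x_e\rfloor,\lceil x_e\rceil]$. So the output is a rounding of the input.

We say that an edge *survives* a round if it is still fractional afterwards. A survivor is at distance $\theta_e$ from $a_e$, and at distance $1-\theta_e\le1/3$ from the other adjacent integer.

**Lemma 3.4** ROUND_NETWORK *runs in polynomial time.*

*Proof.* At the start of any round after the first, each fractional $x_e$ is at distance $1-\theta_e$ from its nearest integer. If $e$ survives this round, $x_e$ moves by $2\theta_e-1>0$ in the direction $s_e$. If $e$ also survives the next round, $x_e$ moves back.

Suppose that no edge becomes integral in two consecutive rounds after the first. Then $x$ returns to its value before these two rounds. By Lemma 3.3(i), the pair $(c^Tx,\mathbf 1^Tx)$ is constant throughout them. But the first call in these rounds moves all the edges of a non-empty group in the same direction, which changes $\mathbf 1^Tx$. This contradiction shows that there are $O(|E|)$ rounds.

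Between calls, each $x_e$ is its input value, an integer, or an integer plus or minus $\theta_e$. All these numbers have polynomial size. ∎

The number of rounds may be large. The next lemma shows that any one member is affected only for a short time. Define
$$\Delta(t)=12\,U\bigl(6+\log(1+t/U)\bigr).$$

**Lemma 3.5** *If a member $S$ has value $t$ when it joins $\mathcal L$, then $|w_z(S)-t|\le\Delta(t)$.*

*Proof.* Put $H=12U$. In one round, the numbers $q$ of the groups have sum at most
$$2\sum_{k\ge1}(2/3)^kU=4U .$$
By Lemma 3.3(iii), the value of $S$ changes by at most $H$ in each round. The same holds for the part of a round that follows the moment when $S$ joins.

Define the *fractional load* of $S$ as
$$\nu=\sum_{e\in\delta(S)}u_e\,\mathrm{dist}(x_e,\mathbb Z).$$
Since $x\ge0$, we always have $\nu\le w_x(S)$.

**Claim 3.1** *Consider a round at whose start $S$ is a member. Let $\nu$ and $\nu'$ be the fractional loads of $S$ before and after the round. Let $M$ be the sum of $q_e$ over the surviving edges of $\delta(S)$. Then $M\le\nu+H$ and $\nu'\le M/2$. Moreover, $w_z(S)$ differs by at most $M$ from the value of $S$ at the end of this round.*

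*Proof of claim.* Consider a group $J$ with parameters $(q,s)$. All its windows lie on the same side of their integers $a_e$. Hence, during the call on $J$, the quantity
$$\sum_{e\in\delta(S)\cap J}u_e|x_e-a_e|$$
changes by $s$ times the change in $w_x(S)$, and so by less than $3q$. Before the call, this quantity is the contribution of $J$ to $\nu$. After the call, each term equals $q$ if the edge survives and 0 otherwise. Summing over the groups gives $M\le\nu+H$.

A survivor contributes $u_e(1-\theta_e)=u_e-q_e\le q_e/2$ to $\nu'$. This gives $\nu'\le M/2$.

Finally, a survivor is within $\theta_e$ of both adjacent integers. So $u_ex_e$ differs from $u_ez_e$ by at most $q_e$. The other edges of $\delta(S)$ are integral and do not move again. ∎

Call the round in which $S$ joins round 0. For the initial members, let round 0 be an empty round at the start. We also append empty rounds after the algorithm stops.

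Let $\nu_i$ be the fractional load of $S$ after round $i$. Then $\nu_0\le t+H$, and Claim 3.1 gives $\nu_{i+1}\le(\nu_i+H)/2$. By induction,
$$\nu_i\le H+2^{-i}t .$$
Take $i=\lceil\log(1+t/U)\rceil$, so that $\nu_i\le H+U\le2H$. From the moment $S$ joins until the end of round $i+1$, its value changes by at most $(i+2)H$. By Claim 3.1, applied to round $i+1$, the remaining change is at most $\nu_i+H\le3H$. The total is at most $(i+5)H\le\Delta(t)$. ∎

We can now prove the main theorem.

**Theorem 3.2** *Let $x\in\mathbb Q_+^E$ satisfy $w_x(S)\ge R$ for every cut $S$, and let $c\in\mathbb Q^E$. Suppose that every fractional edge has capacity at most $U$. One can find in deterministic polynomial time a rounding $z$ of $x$ such that $c^Tz\le c^Tx$,*
$$w_z(S)\ \ge\ R-36\,U\bigl(6+\log(1+R/U)\bigr)\qquad\text{for every cut }S,$$
*and $|w_z(v)-w_x(v)|\le\Delta(w_x(v))$ for every $v\in V$.*

*Proof.* Run ROUND_NETWORK. The running time, the cost bound and the bound at the vertices follow from Lemmata 3.4, 3.3(i) and 3.5, respectively.

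We must show that every cut has value at least $R-3\Delta(R)$. This is trivial if $\Delta(R)>R$, so assume that $\Delta(R)\le R$. We verify the hypotheses of Lemma 3.1 for the final family, with $\Delta=\Delta(R)$.

- Open cuts have value at least $R$, because the final pair is valid.
- A member added by ROUND_GROUP had value exactly $R$ when it joined. By Lemma 3.5, its final value is within $\Delta(R)$ of $R$. This includes all members $S$ with $2\le|S|\le|V|-2$.
- An initial member had some value $t\ge R$. The function $\Delta$ is concave with $\Delta(0)>0$, so $\Delta(t)/t$ is non-increasing. The final value of this member is therefore at least
$$t\Bigl(1-\frac{\Delta(t)}t\Bigr)\ \ge\ R\Bigl(1-\frac{\Delta(R)}R\Bigr)=R-\Delta(R).$$

Lemma 3.1 completes the proof. ∎

In both theorems the costs may have arbitrary signs. Hence no hyperplane separates $x$ from the roundings that satisfy the stated bounds on cuts and vertices. In other words, $x$ is a convex combination of such roundings.

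We now return to the question of Section 1.

**Corollary 3.1** *Consider an instance of Definition 1.1, and let*
$$\eta=\frac{72\,(6+\lceil\log(1+2B)\rceil)}{B}.$$
*If any two distinct capacities differ by a factor of at least 2, one may take $\eta=36/B$ instead. Suppose that $\eta\le1$, which always holds for $B\ge1300$. Then one can find in polynomial time*

*(a) a $(1+\eta)$-augmented solution of cost at most $y_*$, and*

*(b) a $(1+\eta)$-relaxed solution of cost at most $(1+\eta)y_*$.*

*If all multiplicities are infinite, the solution in (b) is feasible and hence $(1+\eta)$-approximate.*

*Proof.* For any requirement between $R$ and $2R$, Theorem 3.2 loses at most $3\Delta(2R)\le\eta R/2$. In the special case we have $\Lambda\le2U$, and Theorem 3.1 loses at most $18U=\eta R/2$.

Let $x_*$ be an optimal fractional solution. Any rounding of $x_*$ is at most $d$, and $(1+\eta)(1-\eta/2)\ge1$. So rounding $x_*$ gives (a).

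For (b), round $(1+\eta)x_*$, whose cuts all have value at least $(1+\eta)R$. The result has all cuts of value at least $R$, and it is at most $\lceil(1+\eta)d\rceil$. ∎

## 4 Lower Bounds

The two examples in this section are adapted from [3] and [4], respectively. We include them to show the limits of our results. The first shows that a loss of order $U$ is unavoidable, even if a constant factor in the cost is allowed.

**Theorem 4.1** *Let $\rho\ge1$, let $\gamma\in(0,1/\rho)$ be rational, and let $k$ be a positive integer. There is an instance with unit capacities and $B=k+\gamma$ in which every integer vector $0\le z\le d$ of cost at most $\rho y_*$ leaves a cut of value at most $R-\gamma U$. In particular, a $\mu$-augmented solution of this cost requires $\mu\ge1+\gamma/B$.*

*Proof.* Join two vertices by $k$ edges of cost 0 and one edge of cost 1. Let all capacities and multiplicities be 1, and let $R=k+\gamma$. Then $y_*=\gamma$. A solution of cost at most $\rho\gamma<1$ cannot contain the last edge, so the only cut has value at most $k$. ∎

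With unlimited multiplicities, a ratio of $1+\varepsilon/B$ is NP-hard to achieve for some constant $\varepsilon>0$, already for unit capacities [10]. The ratio in Corollary 3.1(b) is therefore also optimal up to a factor $O(\log B)$ in $\eta$, unless P = NP.

The second example shows that the requirement cannot be restricted to the cuts separating a given pair, however large $B$ is.

**Theorem 4.2** *Let $N\ge B\ge1$ be integers. There is an instance on $N+2$ vertices with $U=1$ and $d=\mathbf 1$, in which only the $s$–$t$ cuts have the requirement $R=B$, with the following property. The linear relaxation has optimum at most $B$, but every $\mu$-augmented or $\mu$-relaxed solution costs at least $N/\lceil\mu\rceil$.*

*Proof.* For $i=1,\dots,N$, add a vertex $v_i$, an edge $sv_i$ of capacity 1 and cost 1, and an edge $v_it$ of capacity $B/N$ and cost 0. Give the first kind of edge the value $B/N$ and the second kind the value 1. This is a fractional solution of cost $B$.

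Suppose that an integral solution uses $h$ of the edges $sv_i$. Consider the cut consisting of $s$ and the corresponding vertices $v_i$. After either kind of relaxation, its capacity is at most $h\lceil\mu\rceil B/N$. Hence $h\ge N/\lceil\mu\rceil$. ∎

## 5 Discussion

We have shown that for spanning requirements, the cost of the linear relaxation can be matched with an additive loss that depends only on $R$ and $U$. The main step is to trade lower bounds on exponentially many cuts for two-sided bounds on a cross-free family, which is discovered during the rounding. Integrality of the requirements is then needed only on that family, where it can be obtained at a small loss.

The main open question is whether the loss can be reduced to $O(U)$ for arbitrary capacities. Within our approach, this would require rounding edges of arbitrary capacities so that all cuts of a cross-free family change by $O(U)$. Already for a chain of cuts, that task contains the discrepancy of two permutations with weighted elements. We know of no constant bound for that problem. It is closely related to the weighted carpool and prefix Beck–Fiala problems discussed in [2, 6].

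A second question concerns requirements that lie between Theorems 3.2 and 4.2. Suppose that every pair of vertices has a demand between $R$ and $\beta R$, for a constant $\beta>1$. Lemma 3.1 no longer applies as stated, because the two parts of a tight cut may have smaller requirements than the cut itself. We do not know whether a loss of $o(R)$, independent of $|V|$, is then possible at cost $y_*$.

For general pairwise demands, a stronger relaxation is needed. The exact problem is hard to approximate even for a single pair [7].
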